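\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RPM}[1]{\mathcal{R}_{#1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\test}{\stackrel{?}{=}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\renewcommand{\arraystretch}{1.3}

\title{Certifying the rank profile matrix in few rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Kaltofen, Lucas and Pernet certify the rank profile matrix of an
$m\times n$ matrix of rank $r$ with $O(m+n)$ communication, four matrix-vector
products for the Verifier, and a number of rounds linear in $r$. We reduce the
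number of rounds to $O(\log\log r)$ and the communication to $O(r)$. The
Verifier needs one matrix-vector product and $O(m+n)$ other field operations.
The Prover remains deterministic, with cost $O(mnr^{\omega-2})$. If the Prover
may spend $O(r^{\omega+\varepsilon})$ more operations, for a fixed
$\varepsilon>0$, then $O(\log^* r)$ rounds suffice. At the same Prover cost, a
constant number of rounds suffices with communication $O(r\log^{(j)}r)$, where
$\log^{(j)}$ is the logarithm iterated any fixed number of times. The
certificates are public-coin, perfectly complete and unconditionally sound.
These bounds hold over any field with at least $120\,mn$ elements; smaller
fields need an extension.
\end{abstract}

\tableofcontents

\section{Introduction}

In an \emph{interactive certificate}~\cite{DK14}, a \emph{Prover} convinces a
weaker \emph{Verifier} that the result of a computation is correct. She first
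sends a \emph{commitment} containing the result. Each following \emph{round}
consists of a challenge from the Verifier and her response. All our challenges
are public, and are drawn uniformly and independently from a finite subset $S$
of the field $\F$. A certificate is \emph{perfectly complete} if the honest
Prover is always accepted. Its \emph{soundness error} is the largest probability
with which a Prover of unlimited power gets a false commitment accepted. Time is
counted in field operations, and communication in field elements and indices.
We write $\mu(A)$ for the cost of multiplying $A$ by a vector, and
$2<\omega\le3$ for a feasible exponent of matrix multiplication.

Let $A\in\F^{m\times n}$ have rank $r$. Its \emph{row} and \emph{column rank
profiles} are the lexicographically first sets of $r$ independent rows and
columns. Its \emph{rank profile matrix} $\RPM{A}$ is the unique $m\times n$
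matrix of zeros and ones, with at most one $1$ in each row and column, whose
leading submatrices have the same ranks as those of $A$. It gives both rank
profiles of every leading submatrix, and it can be computed deterministically in
$O(mnr^{\omega-2})$ operations~\cite{DPS17}. In particular it tells whether $A$
has \emph{generic rank profile}, that is, whether the leading principal minors
of orders $1,\dots,r$ are nonzero.

Dumas, Kaltofen, Lucas and Pernet~\cite[\S4.3]{DKLP20}, extending~\cite{DLP17},
certify $\RPM{A}$ with $O(m+n)$ communication, Verifier time $4\mu(A)+O(m+n)$
and Prover time $O(mnr^{\omega-2})$. Their Verifier enforces the triangular
shape of hidden factors by revealing his challenges one coordinate at a time,
which takes $\Theta(r)$ rounds. They obtain constant round certificates for the
row and column rank profiles, and leave open the same question for generic rank
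profile and for the rank profile matrix~\cite[\S\S6--7]{DKLP20}. We know of no
later improvement for these two problems.

Other known tools do not settle the question. One determinant can be certified
in two rounds with linear communication~\cite{DKTV16}, but doing so for each of
$r$ leading minors takes quadratic communication. Since rank has circuits of
polylogarithmic depth~\cite{Mul87}, the protocol of~\cite{GKR15} applies and has
low communication; however, its number of rounds is at least the depth of the
circuit. General constant round protocols exist for polynomial time computations
in small space~\cite{RRR16}, and for uniform $\mathsf{AC}^0[2]$ and
$\mathsf{NC}^1$~\cite{GR20}. We know of no way to apply them to elimination with
nearly linear communication. The sum-check with few rounds of~\cite{LMN25} needs
oracle access to polynomials sent by the Prover, which our model does not offer.

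To state our result, let $\log x$ stand for $\max(1,\log_2x)$, let $\log^{(j)}$
be its $j$-th iterate, and let $\log^*x$ be the least $j\ge1$ with
$\log^{(j)}x=1$. In cost bounds, $r$ is read as $1$ when $A=0$.

\begin{theorem}\label{th:main}
Let $\F$ be any field and $S\subseteq\F$ a finite nonempty set. Fix
$\varepsilon>0$ and an integer $j\ge1$. For each line of the table below, there
is a perfectly complete certificate for the rank profile matrix of
$A\in\F^{m\times n}$, with a deterministic Prover and soundness error at most
$60\,mn/|S|$. With $r=\rank A$, the Verifier runs in time $\mu(A)+O(m+n)$ and
the Prover in time $O(mnr^{\omega-2})$, plus the extra times shown. The
constants may depend on $\varepsilon$ and $j$.
\begin{center}\upshape
\begin{tabular}{lllll}
\toprule
 & Rounds & Communication & Extra Verifier time & Extra Prover time\\
\midrule
(a) & $O(\log\log r)$ & $O(r)$ & none & none\\
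(b) & $O(\log^*r)$ & $O(r)$ & none & $O(r^{\omega+\varepsilon})$\\
(c) & $\le4j+4/\varepsilon+7$ & $O(r\log^{(j)}r)$ & $O(r\log^{(j)}r)$
    & $O(r^{\omega+\varepsilon})$\\
(d) & $5$ & $O(r\log^2r)$ & $O(r\log^4r)$ & $O(r^{\omega+1}\log^6r)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

An error of at most $1/2$ is guaranteed when $|S|\ge120\,mn$, whereas a set of
linear size is enough in~\cite{DKLP20}. For a finite field with at least
$11\max(m,n)$ elements, we can work in the quadratic extension. This preserves
$\RPM{A}$, replaces $\mu(A)$ by $2\mu(A)$, and changes the other costs by
constant factors. Any finite field can be handled with an extension of degree
$O(\log(mn))$, without additional rounds.

The proof has two parts. Section~\ref{sec:minors} shows that a claim about
$\RPM{A}$ is equivalent to a claim about the leading principal minors of one
auxiliary matrix of order $r+1$. Section~\ref{sec:toolbox} reduces a combination
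of these minors to a single determinant, in the manner of the sum-check
protocol~\cite{LFKN92}. The usual way to merge $K$ terms in one round is to
interpolate them by a curve, and this multiplies degrees by about $K$. Our main
tool merges $K$ \emph{nested} determinants in two rounds while multiplying
degrees by only $O(\log^2K)$. It obtains them as limits along $K$ curves on a
surface of low degree. Sections~\ref{sec:linear} and~\ref{sec:constant} derive
Theorem~\ref{th:main} by choosing the successive values of $K$.

We use four classical or published results.
\begin{itemize}
\item A nonzero polynomial of total degree $d$ vanishes at a random point with
coordinates in $S$ with probability at most $d/|S|$~\cite{DL78,Sch80,Zip79}.
\item The characteristic polynomial of an $N\times N$ matrix can be computed
deterministically in $O(N^\omega)$ operations~\cite[Theorem~1.1]{NP21}.
\item The same bound holds for solving a nonsingular system, and for an LU
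decomposition of a matrix with generic rank profile~\cite{BH74}.
\item A polynomial of degree less than $K$ can be evaluated at $K$ points in
$O(K\log^2K\log\log K)$ operations~\cite[Chapters~8 and~10]{GG13}.
\end{itemize}

We write $[n]=\{1,\dots,n\}$. For index sequences $\cI$ and $\cJ$, the submatrix
$A_{\cI,\cJ}$ has its rows and columns in the listed order, and $*$ selects all
indices. The leading principal minor of order $k$ of $M$ is $\Delta_k(M)$, with
$\Delta_0(M)=1$. The unit vectors are $\ee_1,\ee_2,\dots$

\section{From the rank profile matrix to leading minors}\label{sec:minors}

The Prover's commitment is a list of triples $(i_k,j_k,\delta_k)$ for
$1\le k\le r$, where $r$ now denotes the rank that she claims. It is \emph{well
formed} if $1\le i_1<\dots<i_r\le m$, the $j_k$ are distinct elements of $[n]$,
and the $\delta_k$ are nonzero elements of $\F$. Put $\cI_k=(i_1,\dots,i_k)$,
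$\cJ_k=(j_1,\dots,j_k)$, $\cI=\cI_r$, $\cJ=\cJ_r$, $\delta_0=1$ and
$\delta_{r+1}=0$. The commitment is \emph{true} if the $(i_k,j_k)$ are exactly
the positions of the ones of $\RPM{A}$, and $\delta_k=\det A_{\cI_k,\cJ_k}$ for
$1\le k\le r$.

It is classical in the theory of the Bruhat decomposition that leading ranks are
unchanged by invertible triangular row and column operations; see
\cite[Chapter~15]{MS05}. We test the committed minors for a similar invariance,
using a family with only three parameters $\alpha,\beta,\gamma$. Let $L$ be unit
lower triangular of order $m$, and $U$ unit upper triangular of order $n$, with
\[
L_{a,c}=\gamma\alpha^a\beta^c\quad(a>c),\qquad
U_{a,c}=\gamma\alpha^a\beta^c\quad(a<c).
\]
With the column vectors $\vec\alpha=(\alpha^a)_{a\in[m]}$ and
$\vec\beta=(\beta^c)_{c\in[n]}$, define the matrix of order $r+1$
\begin{equation}\label{eq:M}
M(\alpha,\beta,\gamma)=
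\begin{bmatrix}L_{\cI,*}\\ \vec\alpha^{\,T}\end{bmatrix}
A\begin{bmatrix}U_{*,\cJ}&\vec\beta\end{bmatrix}.
\end{equation}
Its entries have total degree at most $2(m+n)$. For given values of the
parameters, $(Lx)_a=x_a+\gamma\alpha^a\sum_{c<a}\beta^cx_c$. Thus $L$, and
likewise $U$ and their transposes, can be applied to a vector in linear time by
running sums. Hence $\mu(M)\le\mu(A)+O(m+n)$, and all entries of $M$ can be
computed in $O(mn)$ operations.

\begin{lemma}\label{lem:rpm}
The true commitment is well formed. A well formed commitment is true if and only
if
\begin{equation}\label{eq:ident}
\Delta_k(M)=\delta_k\quad\text{in }\F[\alpha,\beta,\gamma],
\qquad k=1,\dots,r+1.
\end{equation}
\end{lemma}

\begin{proof}
Take the true commitment, let $k\le r$, and put $B=A_{[i_k],*}$. By the
definition of $\RPM{A}$, the matrix $B$ has rank $k$, and its rank profiles are
the sets $\cI_k$ and $\cJ_k$. The submatrix $B_{\cI_k,\cJ_k}$ lies on a row basis
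and a column basis, so $\delta_k\ne0$.

Every column of $B$ is a combination of profile columns of no larger index.
Therefore $BU_{*,\cJ_k}=B_{*,\cJ_k}V$, where $V$ becomes unit upper triangular
when $\cJ_k$ is sorted. In the same way $L_{\cI_k,[i_k]}B=V'B_{\cI_k,*}$, with
$V'$ unit lower triangular. As $L$ is lower triangular, the leading $k\times k$
block of $M$ is
\[
L_{\cI_k,[i_k]}\,B\,U_{*,\cJ_k}=V'B_{\cI_k,\cJ_k}V,
\]
whose determinant is $\delta_k$. Also $\rank M\le\rank A=r$, so
$\Delta_{r+1}(M)=0$.

Conversely, assume that a well formed commitment satisfies~\eqref{eq:ident}.
Setting $\gamma=0$ gives $\det A_{\cI_k,\cJ_k}=\delta_k\ne0$ for $k\le r$. By the
Schur complement formula, it also gives
\[
0=\delta_r\,\vec\alpha^{\,T}
\bigl(A-A_{*,\cJ}A_{\cI,\cJ}^{-1}A_{\cI,*}\bigr)\vec\beta .
\]
The monomials $\alpha^a\beta^c$ are distinct, so the matrix in parentheses is
zero and $\rank A=r$.

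Let $\cI_k[a\to c]$ denote $\cI_k$ with its entry $a$ replaced by $c$, and
similarly for $\cJ_k$. By multilinearity, the coefficient of $\gamma^1$ in
$\Delta_k(M)$, for $k\le r$, is
\[
\sum_{a\in\cI_k}\sum_{c<a}\alpha^a\beta^c\det A_{\cI_k[a\to c],\,\cJ_k}
+\sum_{c\in\cJ_k}\sum_{a<c}\alpha^a\beta^c\det A_{\cI_k,\,\cJ_k[c\to a]}.
\]
This coefficient is zero and no monomial occurs twice in it. Hence every minor
in the two sums vanishes.

Write row $c$ of $A$ in the row basis $\cI$. By Cramer's rule, the coefficient of
row $a$ is $\det A_{\cI[a\to c],\cJ}/\delta_r$, which is zero for $a>c$. So, if
exactly $k$ elements of $\cI$ are at most $i$, then $A_{[i],*}$ and $A_{\cI_k,*}$
have the same row space. Likewise, the second sum shows that column $a$ of
$A_{\cI_k,*}$ is a combination of the independent columns $c\in\cJ_k$ with
$c\le a$. For all $i$ and $j$ we obtain
\[
\rank A_{[i],[j]}=\rank A_{\cI_k,[j]}=\#\{l: i_l\le i,\ j_l\le j\}.
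\]
This says that the ones of $\RPM{A}$ are at the positions $(i_l,j_l)$.
\end{proof}

\section{A toolbox for nested determinants}\label{sec:toolbox}

\subsection{A single determinant}

Protocol~\ref{pr:det} is a variant of the determinant certificate of Dumas,
Kaltofen, Thom\'e and Villard~\cite{DKTV16}. As in their work, a characteristic
polynomial is certified as the denominator of one entry of the resolvent. Here
the Verifier draws the perturbation that makes this fraction reduced. This
removes the coprimality test and keeps the Prover deterministic. Let $Z$ be the
cyclic shift of order $N$, so that $Z\ee_i=\ee_{i+1}$ for $i<N$ and
$Z\ee_N=\ee_1$. In all protocols, the Verifier rejects as soon as a test fails.

\begin{protocol}[ht]
\centering\small
\begin{tabular}{|lcl|}
\hline
Prover & & Verifier\\
\multicolumn{3}{|c|}{$B\in\F^{N\times N}$; claim: $\det B=\sigma$}\\
\hline
$p(Y)=\det(B+YZ)$ & $\xrightarrow{\ p\ }$ & test $\deg p\le N$ and $p(0)=\sigma$\\
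$C=B+\eta Z$ & $\xleftarrow{\ \eta\ }$ & draw $\eta\in S$\\
$f(X)=\det(XI-C)$ & & test that $f$ is monic of degree $N$\\
$\rho(X)=f(X)\,\ee_N^T(XI-C)^{-1}\ee_1$ & $\xrightarrow{f,\rho}$
  & test $\deg\rho<N$ and $f(0)=(-1)^Np(\eta)$\\
 & $\xleftarrow{\ \lambda\ }$ & draw $\lambda\in S$; if $f(\lambda)=0$, stop and accept\\
$z=(\lambda I-C)^{-1}\ee_1$ & $\xrightarrow{\ z\ }$
  & $(\lambda I-B-\eta Z)z\test\ee_1$,\quad $z_Nf(\lambda)\test\rho(\lambda)$\\
\hline
\end{tabular}
\caption{Determinant}\label{pr:det}
\end{protocol}

\begin{lemma}\label{lem:det}
For $N\ge2$, Protocol~\ref{pr:det} is perfectly complete and has soundness error
at most $3N^2/|S|$. Its communication is $O(N)$, its Verifier time is
$\mu(B)+O(N)$, and its Prover is deterministic with time $O(N^\omega)$.
\end{lemma}

\begin{proof}
For an honest Prover, $f(\lambda)\ne0$ implies that $z$ exists, and all tests
pass.

Suppose that $\sigma\ne\det B$ and that the tests on $p$, $f$ and $\rho$ pass.
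Then $p\ne\det(B+YZ)$, so $p(\eta)=\det C$ for at most $N$ values of $\eta$.
Consider the Hankel determinant
\[
H(Y)=\det\bigl[\ee_N^T(B+YZ)^{i+j}\ee_1\bigr]_{0\le i,j<N}.
\]
It has degree at most $N(N-1)$. Its coefficient in that degree is
$\det[\ee_N^TZ^{i+j}\ee_1]=\pm1$, as this last matrix is the anti-identity. So,
except with probability $N^2/|S|$, we have both $p(\eta)\ne\det C$ and
$H(\eta)\ne0$. Assume this from now on.

Let $f^*$ and $\rho^*$ be the honest polynomials for $C$. Then
$\rho^*/f^*=\sum_{i\ge0}(\ee_N^TC^i\ee_1)X^{-i-1}$. A denominator of degree less
than $N$ for this series would give a nonzero kernel vector of the Hankel
matrix. Hence $\rho^*/f^*$ is reduced, and $f^*$ is its only monic denominator of
degree $N$. But $f(0)=(-1)^Np(\eta)\ne f^*(0)$, so $\rho/f\ne\rho^*/f^*$. The
polynomial $ff^*(\rho f^*-\rho^*f)$ is therefore nonzero, of degree less than
$4N$. If $\lambda$ is not one of its roots, the Verifier does not stop early, the
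test on $z$ forces $z_N=\rho^*(\lambda)/f^*(\lambda)$, and the last test fails.
The error is at most $(N^2+4N)/|S|\le3N^2/|S|$.

The communication and the Verifier time can be read from the protocol. The
Prover solves one system and computes three characteristic polynomials: $f$,
$f+\rho=\det(XI-C+\ee_1\ee_N^T)$, and $p/\det Z=\det(YI+Z^{-1}B)$.
\end{proof}

\subsection{Selectors of low degree}

Fix $b\ge1$ and $K=2^b$. For each $0\le d<K$, we need functions that recognize
whether an index $k$ satisfies $k>d$ or $k=d$. A nonconstant polynomial taking
only the values $0$ and $1$ at $K$ points has degree at least $K/2$. We avoid
this bound by asking for these values only in a limit. The construction is
inspired by Newman's approximation of the sign function by rational functions of
low degree~\cite{New64}. It replaces the absolute value by the order of a power
series, and uses the usual comparison of integers by their first differing bit.

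Identify $k\in\{0,\dots,K-1\}$ with its binary word $k_1\cdots k_b$, most
significant bit first. For a binary word $v=v_1\cdots v_j$ with $1\le j\le b$,
put
\[
t_v(X)=\sum_{l=1}^jv_lX^{2l-2},\qquad
\varphi_v(T,X)=T-t_v(X)+X^{2j-1}+X^{2b},\qquad
\psi_v=\frac{X^{2j-1}}{\varphi_v}.
\]
Let $d^{(j)}$ be the word $d_1\cdots d_{j-1}(1-d_j)$. Define three polynomials
in $\F[T,X]$:
\[
D_d=\varphi_d\prod_{j=1}^b\varphi_{d^{(j)}},\qquad
E_d=D_d\,\psi_d,\qquad
G_d=D_d\sum_{j:\,d_j=0}\psi_{d^{(j)}}.
\]
We write $F|_k$ for $F(t_k(X),X)$, the restriction of $F$ to the $k$-th curve.

\begin{lemma}\label{lem:sel}
The following hold for all $0\le d,k<K$.
\begin{enumerate}
\item[(i)] In $T$, the polynomial $D_d$ is monic of degree $b+1$, and $E_d$ and
$G_d$ have smaller degree. In $X$, the polynomial $D_d|_k$ is monic of degree
$2b(b+1)$, and $E_d|_k$ and $G_d|_k$ have smaller degree.
\item[(ii)] The fractions $(E_d/D_d)|_k$ and $(G_d/D_d)|_k$ lie in $\F[[X]]$. The
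constant term of the first is $1$ if $k=d$, and $0$ otherwise. That of the second
is $1$ if $k>d$, and $0$ otherwise.
\item[(iii)] The lowest term of $\prod_{d=0}^{K-1}D_d|_k$ is $X^e$, with
coefficient $1$, where
\[
e=o_b+\sum_{l=1}^b2^{b-l}o_l,\qquad o_l=(l-1)(2b-l)+2l-1.
\]
In particular, this term does not depend on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $\varphi_v$ is monic of degree $1$ in $T$, and each $\varphi_v|_k$ is
monic of degree $2b$ in $X$. The polynomial $D_d$ is a product of $b+1$ such
factors. In $E_d$, and in each term of $G_d$, one factor is replaced by some
$X^{2j-1}$ with $j\le b$.

(ii) Let $v$ have length $j$. If $v$ is a prefix of $k$, then $X^{2j}$ divides
$t_k-t_v$, so the lowest term of $\varphi_v|_k$ is $X^{2j-1}$. Otherwise, let
$l\le j$ be the first position where $v$ and $k$ differ. The lowest term is then
$\pm X^{2l-2}$, and $2l-2<2j-1$. Thus $\psi_v|_k$ is a power series, with
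constant term $1$ in the first case and $0$ in the second. This proves the claim
on $E_d$. The word $d^{(j)}$ is a prefix of $k$ exactly when $j$ is the first
position where $d$ and $k$ differ. In that case, $k>d$ if and only if $d_j=0$.
This proves the claim on $G_d$.

(iii) Suppose that $d$ and $k$ first differ at position $l$; there are $2^{b-l}$
such words $d$. By the proof of (ii), $\varphi_{d^{(j)}}|_k$ has order $2j-2$ for
$j<l$, order $2l-1$ for $j=l$, and order $2l-2$ for $j>l$. The factor
$\varphi_d|_k$ has order $2l-2$. These orders add up to $o_l$. Next, the
polynomial $D_d$ does not change when the last bit of $d$ is flipped. So the
remaining factor $D_k|_k$ has order $o_b$, and the product has order $e$. The same
pairing shows that the product is the square of a polynomial with lowest
coefficient $\pm1$.
\end{proof}

\subsection{Merging nested determinants}

Let $M\in\F^{N\times N}$, where $N=2^\nu\ge2$. For a vector $x$ of length $N$, put
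\[
\Phi(x)=\det\bigl(I+\Diag(x)(M-I)\bigr).
\]
The entry $x_i$ occurs only in row $i$, so $\Phi$ has degree at most one in each
variable. Let $1_a$ and $0_a$ denote runs of $a$ ones and $a$ zeros. Then
$\Phi(1_k,0_{N-k})=\Delta_k(M)$. For a block size $s$ dividing $N$, a vector $w$
of length $s$, and $\zeta\in\F$, define
\[
\Psi_s(w,\zeta)=\sum_{q=0}^{N/s-1}\zeta^q\,\Phi(1_{qs},\,w,\,0_{N-(q+1)s}).
\]
The smallest block size gives a combination of all leading minors, and the
largest gives one determinant:
\begin{equation}\label{eq:ends}
\Psi_1(1,\zeta)=\sum_{k=1}^N\zeta^{k-1}\Delta_k(M),\qquad
\Psi_N(w,\zeta)=\Phi(w).
\end{equation}

We now reduce a claim about $\Psi_s(w,\zeta)$, with $w\in\F^s$, to a claim with
block size $s'=Ks\le N$, where $K=2^b$. Put
$w^{[k]}=(1_{ks},w,0_{(K-1-k)s})$. Grouping the indices $q$ by their residue $k$
modulo $K$ gives
\begin{equation}\label{eq:split}
\Psi_s(w,\zeta)=\sum_{k=0}^{K-1}\zeta^k\,\Psi_{s'}(w^{[k]},\zeta^K).
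\end{equation}
Define a vector $W\in\F(T,X)^{s'}$ by
\[
W_{ds+i}=\frac{G_d+w_iE_d}{D_d}\qquad(0\le d<K,\ 1\le i\le s),
\]
and set
\[
\Pi=\prod_{d=0}^{K-1}D_d^{\,s},\qquad
P(T,X)=\Pi\cdot\Psi_{s'}(W,\zeta^K),\qquad
Q(X)=\sum_{k=0}^{K-1}\zeta^k\,P|_k .
\]
Finally, let $d_T=(b+1)s'$ and $d_X=2b(b+1)s'$.

\begin{lemma}\label{lem:PQ}
Both $P$ and $Q$ are polynomials, with $\deg_TP\le d_T$ and $\deg Q\le d_X$. The
coefficient of $X^{es}$ in $Q$ is $\Psi_s(w,\zeta)$.
\end{lemma}

\begin{proof}
The function $\Psi_{s'}(\cdot,\zeta^K)$ has degree at most one in each of its $s'$
variables, and $\Pi$ is the product of the $s'$ denominators of $W$. So $P$ is an
$\F$-linear combination of products of $s'$ factors, each of the form $D_d$ or
$G_d+w_iE_d$. The degree bounds follow from Lemma~\ref{lem:sel}(i).

By Lemma~\ref{lem:sel}(ii), $W|_k$ is a vector of power series with constant term
$w^{[k]}$. By Lemma~\ref{lem:sel}(iii), the lowest term of $\Pi|_k$ is $X^{es}$.
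Hence the coefficient of $X^{es}$ in $P|_k$ is $\Psi_{s'}(w^{[k]},\zeta^K)$, and
we conclude by~\eqref{eq:split}.
\end{proof}

Protocol~\ref{pr:merge} eliminates the two variables in turn. The bivariate
polynomial $P$ is never computed or sent in full.

\begin{protocol}[ht]
\centering\small
\begin{tabular}{|lcl|}
\hline
Prover & & Verifier\\
\multicolumn{3}{|c|}{$K=2^b$, $s'=Ks\le N$; claim: $\Psi_s(w,\zeta)=\sigma$}\\
\hline
$\widetilde Q=Q(X)$ & $\xrightarrow{\ \widetilde Q\ }$
  & test that $\deg\widetilde Q\le d_X$ and that $X^{es}$ has coefficient $\sigma$\\
 & $\xleftarrow{\ \xi\ }$ & draw $\xi\in S$\\
$g=P(T,\xi)$ & $\xrightarrow{\ g\ }$
  & test $\deg g\le d_T$ and $\sum_{k<K}\zeta^kg(t_k(\xi))=\widetilde Q(\xi)$\\
 & $\xleftarrow{\ \tau\ }$ & draw $\tau\in S$; if $\Pi(\tau,\xi)=0$, stop and accept\\
\hline
\multicolumn{3}{|c|}{New claim:
$\Psi_{s'}\bigl(W(\tau,\xi),\zeta^K\bigr)=g(\tau)/\Pi(\tau,\xi)$}\\
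\hline
\end{tabular}
\caption{Merging step of width $b$}\label{pr:merge}
\end{protocol}

\begin{theorem}\label{th:merge}
In Protocol~\ref{pr:merge}, consider the event that the Verifier accepts or
reaches a true new claim. It has probability $1$ if the initial claim is true and
the Prover is honest. It has probability at most $2(b+1)^2s'/|S|$ if the initial
claim is false. The communication is $O(b^2s')$. The Verifier takes time
$O(b^4s')$ and does not access $M$. If $M$ has generic rank profile and its LU
decomposition is known, the Prover takes deterministic time
$O(2^bb^6N(s')^{\omega-1})$.
\end{theorem}

\begin{proof}
For a true claim and an honest Prover, the tests pass by Lemma~\ref{lem:PQ} and
the definition of $Q$. If $\Pi(\tau,\xi)\ne0$, the new claim is true by the
definition of $P$.

Suppose that the claim is false and that the tests pass. By Lemma~\ref{lem:PQ},
$\widetilde Q\ne Q$. So $\widetilde Q(\xi)\ne Q(\xi)$, except with probability
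$d_X/|S|$. As $Q(\xi)=\sum_k\zeta^kP(t_k(\xi),\xi)$, the test on $g$ then forces
$g\ne P(T,\xi)$. Moreover, $\Pi(T,\xi)$ is monic of degree $d_T$ for every $\xi$.
So, except with probability $2d_T/|S|$, we have $\Pi(\tau,\xi)\ne0$ and
$g(\tau)\ne P(\tau,\xi)$. The protocol then ends with a false claim. It remains
to note that $d_X+2d_T=2(b+1)^2s'$.

The messages contain $d_X+d_T+4$ field elements. The Verifier obtains
$\widetilde Q(\xi)$ in $O(b^2s')$ operations. There are fewer than $2K$ words $v$,
so all the $t_k(\xi)$, together with $\Pi(\tau,\xi)$ and $W(\tau,\xi)$, cost
$O(bK+s')$. To evaluate $g$ at the $K$ points $t_k(\xi)$, he cuts it into
$O(bs'/K)$ pieces of degree less than $K$. Each piece costs $O(Kb^3)$ by
multipoint evaluation, and Horner's rule recombines the values. The total is
$O(b^4s')$.

We turn to the Prover. If $qs'>\rank M$, the term of index $q$ in $\Psi_{s'}$ is
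identically zero, since its matrix contains $qs'$ rows of $M$. Otherwise
$\Delta_{qs'}(M)\ne0$. Let $\Sigma_q$ be the Schur complement of the leading block
of order $qs'$ in the leading block of order $(q+1)s'$ of $M$. It is the product
of the corresponding $s'\times s'$ diagonal blocks of the LU factors, so it costs
$O((s')^\omega)$. For $x$ of length $s'$, block elimination gives
\[
\Phi(1_{qs'},x,0_{N-(q+1)s'})
=\Delta_{qs'}(M)\det\bigl(I+\Diag(x)(\Sigma_q-I)\bigr).
\]
Clearing denominators row by row, we get
\[
P=\sum_{\substack{0\le q<N/s'\\ qs'\le\rank M}}\zeta^{Kq}\Delta_{qs'}(M)\det\Omega_q,
\qquad
\Omega_q=\Diag(D_d)+\Diag(G_d+w_iE_d)(\Sigma_q-I),
\]
where the diagonal entries shown are those of index $ds+i$. By
Lemma~\ref{lem:sel}(i), $\Omega_q(T,\xi)$ and the $K$ matrices $\Omega_q|_k$ are
univariate matrix polynomials of degree $O(b^2)$ with leading coefficient $I$. The
determinant of each is the characteristic polynomial of its block companion
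matrix, which has order $O(b^2s')$. The Prover needs at most $(K+1)N/s'$ such
determinants. Each costs $O((b^2s')^\omega)$, and $\omega\le3$.
\end{proof}

\subsection{Leading principal minors}

A \emph{schedule} is a sequence of positive integers $b_1,\dots,b_\Lambda$ with
sum $\nu=\log_2N$. Put $h_\ell=b_1+\dots+b_{\ell-1}$, and define
\[
\kappa_2=\sum_{\ell=1}^\Lambda b_\ell^2\,2^{-h_\ell},\qquad
\kappa_4=\sum_{\ell=1}^\Lambda b_\ell^4\,2^{-h_\ell},\qquad
\theta=\sum_{\ell=1}^\Lambda b_\ell^6\,2^{b_\ell-h_\ell}.
\]
All three are at least $1$, since $h_1=0$. Protocol~\ref{pr:minors} runs the
schedule backwards, so that step $\ell$ ends with block size $N/2^{h_\ell}$.

\begin{protocol}[ht]
\centering\small
\begin{tabular}{|l|}
\hline
$M\in\F^{N\times N}$, $\zeta\in\F$; claim:
$\sum_{k=1}^N\zeta^{k-1}\Delta_k(M)=\sigma$\\
\hline
1. Start from the claim $\Psi_1(1,\zeta)=\sigma$.\\
2. For $\ell=\Lambda,\dots,1$, update the claim by Protocol~\ref{pr:merge} with
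width $b_\ell$.\\
3. The claim now has the form $\det(I+\Diag(w)(M-I))=\sigma'$. Check it by
Protocol~\ref{pr:det}.\\
\hline
\end{tabular}
\caption{A combination of all leading principal minors}\label{pr:minors}
\end{protocol}

\begin{theorem}\label{th:minors}
For every $M$ and every schedule, Protocol~\ref{pr:minors} is perfectly complete
and has soundness error at most $12N^2/|S|$. After the Prover's first message, it
has at most $2\Lambda+2$ rounds. Its communication is $O(\kappa_2N)$ and its
Verifier time is $\mu(M)+O(\kappa_4N)$. If $M$ has generic rank profile, the
Prover takes deterministic time $O(\theta N^\omega)$.
\end{theorem}

\begin{proof}
Completeness follows from~\eqref{eq:ends}, Theorem~\ref{th:merge} and
Lemma~\ref{lem:det}.

A false claim is accepted only if some merging step accepts a false claim or
turns it into a true one, or if Protocol~\ref{pr:det} accepts a false claim. We
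have
\[
\sum_\ell2(b_\ell+1)^2N2^{-h_\ell}\le8N\nu^2\le9N^2,
\]
because $8\nu^2\le9\cdot2^\nu$ for all integers $\nu\ge1$. So the merging steps
contribute at most $9N^2/|S|$, and the last step at most $3N^2/|S|$.

Each of the $\Lambda+1$ subprotocols has two challenges. The costs are the sums of
those in Theorem~\ref{th:merge}, with $s'=N2^{-h_\ell}$, and those in
Lemma~\ref{lem:det}. For the Prover, we add one LU decomposition and use
$N(s')^{\omega-1}\le N^\omega2^{-h_\ell}$. The Verifier multiplies by $M$ only
once, at the end of Protocol~\ref{pr:det}.
\end{proof}

\section{Certificates with communication linear in the rank}\label{sec:linear}

\subsection{The certificate for an arbitrary schedule}

Given a commitment of length $r$, let $N$ be the smallest power of two that is at
least $\max(2,r+1)$. Then $N\le2\max(r,1)\le2\min(m,n)$. We pad the matrix $M$
of~\eqref{eq:M} with zero rows and columns to order $N$. Its leading minors of
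order greater than $r+1$ are then zero. The schedule is a function of $N$, agreed
in advance.

\begin{protocol}[ht]
\centering\small
\begin{tabular}{|lcl|}
\hline
Prover & $A\in\F^{m\times n}$ & Verifier\\
\hline
$\RPM{A}$ and the minors $\delta_k$ & $\xrightarrow{(i_k,j_k,\delta_k)_{k\le r}}$
  & test that the commitment is well formed\\
 & $\xleftarrow{\ \alpha,\beta,\gamma,\zeta\ }$ & draw $\alpha,\beta,\gamma,\zeta\in S$\\
\hline
\multicolumn{3}{|c|}{Protocol~\ref{pr:minors} on $M(\alpha,\beta,\gamma)$ and
$\zeta$, with $\sigma=\sum_{k=1}^r\zeta^{k-1}\delta_k$}\\
\hline
 & & output the positions $(i_k,j_k)$\\
\hline
\end{tabular}
\caption{Rank profile matrix in $2\Lambda+3$ rounds}\label{pr:rpm}
\end{protocol}

\begin{theorem}\label{th:rpm}
For every schedule, Protocol~\ref{pr:rpm} is perfectly complete and has soundness
error at most $60\,mn/|S|$. It has at most $2\Lambda+3$ rounds and communication
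$O(\kappa_2r)$. The Verifier takes time $\mu(A)+O(m+n+\kappa_4r)$. The Prover is
deterministic and takes time $O(mnr^{\omega-2}+\theta r^\omega)$.
\end{theorem}

\begin{proof}
If the commitment is true, then by Lemma~\ref{lem:rpm} the claim given to
Protocol~\ref{pr:minors} is true for all values of the challenges. The honest
Prover is therefore accepted.

If the commitment is well formed but false, Lemma~\ref{lem:rpm} shows that
\[
\sum_{k=1}^{r+1}\zeta^{k-1}\bigl(\Delta_k(M)-\delta_k\bigr)
\]
is a nonzero polynomial in $\alpha,\beta,\gamma,\zeta$. Its total degree is at
most $r+2(r+1)(m+n)\le3N(m+n)$. Unless it vanishes at the challenge,
Protocol~\ref{pr:minors} receives a false claim. Since $N\le2\min(m,n)\le m+n$,
the error is at most
\[
\frac{3N(m+n)+12N^2}{|S|}\le\frac{15N(m+n)}{|S|}\le\frac{60\,mn}{|S|}.
\]

The commitment and the first challenge add $O(r)$ communication and one round to
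Protocol~\ref{pr:minors}. The Verifier never forms $M$; he applies it once, at
cost $\mu(A)+O(m+n)$. The Prover computes $\RPM{A}$ in $O(mnr^{\omega-2})$
operations~\cite{DPS17}, the $\delta_k$ from an LU decomposition of $A_{\cI,\cJ}$
in $O(r^\omega)$, and $M$ in $O(mn)$. For every challenge, $M$ has rank at most
$r$ and $\Delta_k(M)=\delta_k\ne0$ for $k\le r$. So $M$ has generic rank profile,
and the Prover bound of Theorem~\ref{th:minors} applies.
\end{proof}

We build schedules from a \emph{rule} $u$, which assigns a positive integer $u(h)$
to each integer $h\ge0$. Starting from $h_1=0$, take
$b_\ell=\min(u(h_\ell),\nu-h_\ell)$ until the sum reaches $\nu$. Then
$b_\ell=u(h_\ell)$ for all $\ell<\Lambda$. As the $h_\ell$ are distinct,
\begin{equation}\label{eq:rule}
\kappa_2\le\kappa_4\le\sum_{h\ge0}u(h)^4\,2^{-h},\qquad
\theta\le\sum_{h\ge0}u(h)^6\,2^{u(h)-h}.
\end{equation}

\subsection{A doubly logarithmic number of rounds}

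\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Take $u(h)=1+\lfloor h/2\rfloor$. Both series in~\eqref{eq:rule} converge, so
$\kappa_2$, $\kappa_4$ and $\theta$ are bounded by absolute constants. For
$\ell<\Lambda$ we have $h_{\ell+1}+1\ge\frac32(h_\ell+1)$. Since
$h_\Lambda+1\le\nu$, this gives $\Lambda\le1+\log_{3/2}\nu=O(\log\log r)$.
Theorem~\ref{th:rpm} gives the result, because $r^\omega\le mnr^{\omega-2}$.
\end{proof}

\subsection{An iterated logarithmic number of rounds}\label{sec:star}

The width of a step enters the Prover's cost exponentially, but the other costs
only polynomially. A slightly slower Prover can thus take much wider steps.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take
\begin{equation}\label{eq:star}
u(h)=\min\bigl(\lceil2^{h/5}\rceil,\ \lceil\varepsilon\nu/2\rceil\bigr).
\end{equation}
By~\eqref{eq:rule}, $\kappa_2\le\kappa_4\le16\sum_{h\ge0}2^{-h/5}=O(1)$, and
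$\theta\le4(1+\varepsilon\nu/2)^6N^{\varepsilon/2}=O(N^\varepsilon)$.

Call an index $\ell<\Lambda$ \emph{capped} if
$b_\ell=\lceil\varepsilon\nu/2\rceil$, and \emph{free} otherwise. At most
$2/\varepsilon$ indices are capped. A free index satisfies
$h_{\ell+1}\ge2^{h_\ell/5}$. For $h\ge40$ we have $2^{h/5}\ge5h$. So, once the
increasing sequence $(h_\ell)$ has reached a value $h\ge40$, two further free
indices bring it to at least
\begin{equation}\label{eq:tower}
2^{2^{h/5}/5}\ge2^h.
\end{equation}
At most $40$ indices have $h_\ell<40$, and $h_\Lambda<\nu$. Hence
$\Lambda=O(\log^*\nu+1/\varepsilon)$, and Theorem~\ref{th:rpm} gives the result.
\end{proof}

\section{Certificates with a constant number of rounds}\label{sec:constant}

A larger value of $b_1$ skips all but a bounded number of the steps in
Section~\ref{sec:star}.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Keep the rule~\eqref{eq:star} for $h\ge1$, and set
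$u(0)=40+\lceil\log^{(j+1)}N\rceil$. Only the terms $h=0$ change
in~\eqref{eq:rule}. Therefore
\[
\kappa_2\le\kappa_4\le u(0)^4+O(1)=O(\log^{(j)}N).
\]
As $j\ge1$, the term $u(0)^62^{u(0)}$ is at most polylogarithmic in $N$, so we
still have $\theta=O(N^\varepsilon)$.

If $\Lambda>1$, then $h_2\ge\max(40,\log^{(j+1)}N)$. By~\eqref{eq:tower}, the
presence of $2j$ free indices in the range $2\le\ell<\Lambda$ would give
$h_\Lambda\ge\log N=\nu$, which is impossible. At most $2/\varepsilon$ indices are
capped. Counting also the first and last indices, we get
$\Lambda\le2j+2/\varepsilon+2$. Theorem~\ref{th:rpm} then gives at most
$4j+4/\varepsilon+7$ rounds, with the stated costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(d)]
Take $\Lambda=1$ and $b_1=\nu$ in Theorem~\ref{th:rpm}. Then $\kappa_2=\nu^2$,
$\kappa_4=\nu^4$ and $\theta=\nu^6N$.
\end{proof}

\begin{corollary}\label{cor:linear}
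Fix $j\ge1$ and $\varepsilon>0$, and consider matrices with
$r\log^{(j)}r=O(m+n)$ over a field with at least $120\,mn$ elements. Their rank
profile matrix can be certified with error at most $1/2$ in $O(1)$ rounds, with
communication $O(m+n)$, Verifier time $\mu(A)+O(m+n)$ and Prover time
$O(mnr^{\omega-2}+r^{\omega+\varepsilon})$.
\end{corollary}

\begin{proof}
This is Theorem~\ref{th:main}(c) with $|S|=120\,mn$.
\end{proof}

The same protocol covers the two other problems treated with a linear number of
rounds in~\cite[\S\S3.2--3.3]{DKLP20}.

\begin{corollary}
All four sets of bounds of Theorem~\ref{th:main} hold for certifying that $A$ has
generic rank profile. For invertible $A$, they also hold for certifying the
factors $D$ and $P=\RPM{A}$ of the decomposition $A=LDUP$, where $D$ is diagonal
and $L$, $U$ are unit lower and upper triangular.
\end{corollary}

\begin{proof}
The matrix $A$ has generic rank profile if and only if $i_k=j_k=k$ for all
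$k\le r$ in the true commitment. If $A$ is invertible, then
$A\RPM{A}^T=A_{*,\cJ}$ has leading minors $\delta_1,\dots,\delta_n$. Hence
$D_{k,k}=\delta_k/\delta_{k-1}$.
\end{proof}

\section{Conclusion}

Table~\ref{tab:summary} compares the new certificates with those
of~\cite{DKLP20}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llllll}
\toprule
 & Rounds & Communication & Verifier time & Prover time & $|S|$\\
\midrule
\cite[\S2.3]{DKLP20} & $0$ & $O(r(m+n))$ & $\mu(A)+O(r(m+n))$ & $O(\mathsf{E})$ & $\ge2$\\
\cite[\S4.3]{DKLP20} & $\Theta(r)$ & $O(m+n)$ & $4\mu(A)+O(m+n)$ & $O(\mathsf{E})$ & $\Omega(n)$\\
\midrule
Th.~\ref{th:main}(a) & $O(\log\log r)$ & $O(r)$ & $\mu(A)+O(m+n)$ & $O(\mathsf{E})$ & $\Omega(mn)$\\
Th.~\ref{th:main}(b) & $O(\log^*r)$ & $O(r)$ & $\mu(A)+O(m+n)$
 & $O(\mathsf{E}+r^{\omega+\varepsilon})$ & $\Omega(mn)$\\
Th.~\ref{th:main}(c) & $O(1)$ & $O(r\log^{(j)}r)$ & $\mu(A)+O(m+n+r\log^{(j)}r)$
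 & $O(\mathsf{E}+r^{\omega+\varepsilon})$ & $\Omega(mn)$\\
Th.~\ref{th:main}(d) & $5$ & $O(r\log^2r)$ & $\mu(A)+O(m+n+r\log^4r)$
 & $O(\mathsf{E}+r^{\omega+1}\log^6r)$ & $\Omega(mn)$\\
\bottomrule
\end{tabular}
\caption{Certificates for the rank profile matrix with constant soundness error.
Here $\mathsf{E}=mnr^{\omega-2}$, and $j$ and $\varepsilon$ are fixed.}
\label{tab:summary}
\end{table}

The saving in rounds comes from the nesting of the minors. Selecting one of them
only requires comparisons of indices, and these comparisons are limits of
rational functions of polylogarithmic degree. The bounds are asymptotic. Our
Prover computes characteristic polynomials, so her constants are larger than
those of a single elimination, and we have not implemented the protocols.

Part of the question of~\cite{DKLP20} remains open. For square matrices of full
rank, we do not obtain a constant number of rounds together with strictly linear
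communication: either the rounds grow like $\log^*n$, or the communication carries
a factor $\log^{(j)}n$. We also do not know whether $o(\log\log n)$ rounds can be
combined with linear communication and Prover time $O(n^\omega)$.

\begin{thebibliography}{99}\small

\bibitem{BH74} J.~R. Bunch and J.~E. Hopcroft. Triangular factorization and
inversion by fast matrix multiplication. \emph{Math. Comp.} 28, 1974.

\bibitem{DL78} R.~A. DeMillo and R.~J. Lipton. A probabilistic remark on
algebraic program testing. \emph{Inform. Process. Lett.} 7, 1978.

\bibitem{DK14} J.-G. Dumas and E.~Kaltofen. Essentially optimal interactive
certificates in linear algebra. \emph{ISSAC}, 2014. arXiv:1401.4567.

\bibitem{DKLP20} J.-G. Dumas, E.~Kaltofen, D.~Lucas and C.~Pernet.
Elimination-based certificates for triangular equivalence and rank profiles.
\emph{J. Symbolic Comput.} 98, 2020. arXiv:1909.05692.

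\bibitem{DKTV16} J.-G. Dumas, E.~Kaltofen, E.~Thom\'e and G.~Villard. Linear time
interactive certificates for the minimal polynomial and the determinant of a
sparse matrix. \emph{ISSAC}, 2016. arXiv:1602.00810.

\bibitem{DLP17} J.-G. Dumas, D.~Lucas and C.~Pernet. Certificates for triangular
equivalence and rank profiles. \emph{ISSAC}, 2017. arXiv:1702.03755.

\bibitem{DPS17} J.-G. Dumas, C.~Pernet and Z.~Sultan. Fast computation of the rank
profile matrix and the generalized Bruhat decomposition. \emph{J. Symbolic
Comput.} 83, 2017. arXiv:1601.01798.

\bibitem{GG13} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra},
3rd edition. Cambridge University Press, 2013.

\bibitem{GR20} O.~Goldreich and G.~N. Rothblum. Constant-round interactive proof
systems for AC0[2] and NC1. In \emph{Computational Complexity and Property
Testing}, pages 326--351. Springer, 2020.

\bibitem{GKR15} S.~Goldwasser, Y.~T. Kalai and G.~N. Rothblum. Delegating
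computation: interactive proofs for muggles. \emph{J. ACM} 62, 2015.

\bibitem{LMN25} C.~Levrat, T.~Medevielle and J.~Nardi. A divide-and-conquer
sumcheck protocol. arXiv:2504.00693, 2025.

\bibitem{LFKN92} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods
for interactive proof systems. \emph{J. ACM} 39, 1992.

\bibitem{MS05} E.~Miller and B.~Sturmfels. \emph{Combinatorial Commutative
Algebra}. Springer, 2005.

\bibitem{Mul87} K.~Mulmuley. A fast parallel algorithm to compute the rank of a
matrix over an arbitrary field. \emph{Combinatorica} 7, 1987.

\bibitem{NP21} V.~Neiger and C.~Pernet. Deterministic computation of the
characteristic polynomial in the time of matrix multiplication.
\emph{J. Complexity} 67, 2021. arXiv:2010.04662.

\bibitem{New64} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan
Math. J.} 11, 1964.

\bibitem{RRR16} O.~Reingold, G.~N. Rothblum and R.~D. Rothblum. Constant-round
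interactive proofs for delegating computation. \emph{STOC}, 2016.

\bibitem{Sch80} J.~T. Schwartz. Fast probabilistic algorithms for verification of
polynomial identities. \emph{J. ACM} 27, 1980.

\bibitem{Zip79} R.~Zippel. Probabilistic algorithms for sparse polynomials.
\emph{EUROSAM}, 1979.

\end{thebibliography}
\end{document}
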